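# A Short Convergence Proof for the Butterfly Relaxation under MPCC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dussault, Haddou and Migot stated that, under MPCC-LICQ, limits of KKT points of their butterfly relaxation are A-stationary, and M-stationary when $t_k=o(r_k)$. This note gives a short, self-contained proof from one multiplier identity and one tangent-line inequality. Their statement leaves open the shift $\alpha_k\downarrow0$ in the positivity constraints. The A-part holds for every such shift. The M-part holds when a slope $L_k$ tends to zero, which follows from $t_k=o(r_k)$ if $\alpha_k=O(r_k)$ or if the function $\theta$ defining the relaxation has bounded derivative. A counterexample shows that the slope condition cannot be removed. The proof also covers $\epsilon_k$-stationary points with $\epsilon_k=o(r_k)$, provided that the butterfly constraint and its complementary slackness hold exactly.

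## 1. Mathematical programs with complementarity constraints

Given $C^1$ data on $\mathbb R^n$, consider

$$
\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad 0\le G(x)\perp H(x)\ge0. \tag{MPCC}
$$

A minimizer of this problem need not be a KKT point, so weaker notions are used.

**Definition.** A feasible point $x^*$ is *weakly stationary* if there are multipliers $(\lambda,\mu,u,v)$ such that, at $x^*$,

$$
\nabla f+\sum_j\lambda_j\nabla g_j+\sum_l\mu_l\nabla h_l-\sum_i(u_i\nabla G_i+v_i\nabla H_i)=0, \tag{1}
$$

$$
\lambda\ge0,\qquad \lambda_jg_j=u_iG_i=v_iH_i=0\quad\text{for all } i,j.
$$

It is A- or M-stationary if the multipliers can be chosen so that, whenever $G_i(x^*)=H_i(x^*)=0$,

- *A-stationary:* $u_i\ge0$ or $v_i\ge0$;
- *M-stationary:* $u_i,v_i>0$ or $u_iv_i=0$.

*MPCC-LICQ* holds at $x^*$ if the gradients of those $g_j,h_l,G_i,H_i$ that vanish at $x^*$ are linearly independent there.

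M-stationarity is necessary for local optimality under weak constraint qualifications [4], which makes it the usual target for algorithms.

## 2. Relaxation methods

A relaxation method solves a sequence of ordinary nonlinear programs whose feasible sets approach that of (MPCC). Under suitable constraint qualifications, the known schemes fall into two groups.

- Those of Scholtes [9] and Steffensen–Ulbrich [10] have C-stationary limits, meaning $u_iv_i\ge0$ at biactive indices.
- Those of Kadrani–Dussault–Benchakroun [5] and Kanzow–Schwartz [6] have M-stationary limits. So does the disjunctive scheme of Lämmel–Shikhman [8], for M-stationary iterates.

The butterfly scheme and its convergence theorems are due to Dussault, Haddou and Migot. The statements considered here come from the talk [1], which contains no proofs. The preprint [2] treats convergence under a weaker, constant-rank qualification, and that extension is not reproved here. A general framework for approximate stationary points is given in [3].

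As I recall them, the proofs in [2, 3] examine the possible active sets case by case and bound the multipliers in a separate argument. I have not been able to recheck their full texts.

Two devices below are standard, and appear for example in [6]: merging multipliers into coefficients of $\nabla G_i$ and $\nabla H_i$, and normalizing them. Working with the active branch of the constraint is also the viewpoint of [8]. The simplification here is to reduce to a single branch by symmetry and then obtain the sign conditions from (4)–(6).

## 3. The butterfly relaxation

Let $\theta:\mathbb R\to(-\infty,1]$ be $C^1$, nondecreasing and concave, with $\theta(0)=0$. Put $\theta_r(s)=\theta(s/r)$. For parameters $t_k\ge0$, $r_k>0$ and $\alpha_k=\alpha(r_k,t_k)\ge0$, set

$$
\varphi_k=t_k\theta_{r_k},\qquad F_i=H_i-\varphi_k(G_i),\qquad \tilde F_i=G_i-\varphi_k(H_i),\qquad \Phi_i=F_i\tilde F_i .
$$

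The relaxed problem is

$$
\min f(x)\quad\text{s.t.}\quad h=0,\quad g\le0,\quad G_i\ge-\alpha_k,\quad H_i\ge-\alpha_k,\quad \Phi_i\le0 . \tag{$B_k$}
$$

A feasible point is a KKT point of $(B_k)$ if there are $\mu$ and $\lambda,\gamma,\nu,\delta\ge0$ with

$$
\nabla f+\sum_j\lambda_j\nabla g_j+\sum_l\mu_l\nabla h_l-\sum_i(\gamma_i\nabla G_i+\nu_i\nabla H_i-\delta_i\nabla\Phi_i)=0, \tag{2}
$$

$$
\lambda_jg_j=\gamma_i(G_i+\alpha_k)=\nu_i(H_i+\alpha_k)=\delta_i\Phi_i=0 .
$$

If $t_k,\alpha_k\to0$, any limit $x^*$ of feasible points $x^k$ of $(B_k)$ is feasible for (MPCC). Only complementarity needs checking. If $G_i(x^*)$ and $H_i(x^*)$ were both positive, then $\varphi_k\le t_k$ would make both factors of $\Phi_i(x^k)$ positive for large $k$.

The largest slope of $\varphi_k$ on $[-\alpha_k,\infty)$ is

$$
L_k=\varphi_k'(-\alpha_k)=\frac{t_k}{r_k}\,\theta'\!\Big(-\frac{\alpha_k}{r_k}\Big).
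$$

## 4. Convergence theorem

Assume the following.

1. The parameters $t_k,r_k,\alpha_k$ tend to $0$.
2. Each $x^k$ is a KKT point of $(B_k)$, and $x^k\to x^*$.
3. MPCC-LICQ holds at $x^*$.

**Theorem 1.** *The point $x^*$ is A-stationary. If $L_k\to0$, it is M-stationary. In particular, it is M-stationary when $t_k=o(r_k)$, provided that $\alpha_k=O(r_k)$ or $\theta'$ is bounded.*

The hypothesis $t_k\theta'(0)\le r_k$ of [1] is not needed.

**Proof.** *Step 1: one branch suffices.* Since $\delta_iF_i\tilde F_i=0$ at $x^k$, either $\delta_iF_i=0$ or $\delta_i\tilde F_i=0$. Pass to a subsequence on which, for each $i$, the same alternative holds throughout. Exchanging $G_i$ with $H_i$ exchanges $F_i$ with $\tilde F_i$, and affects neither hypotheses nor conclusions. We may therefore assume that $\delta_iF_i=0$ at $x^k$ for all $i$ and $k$.

Suppress the indices $i,k$ and write

$$
a=G_i(x^k),\qquad b=H_i(x^k),\qquad w=\delta\,(a-\varphi(b)),\qquad
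p=\begin{cases}\varphi'(a),&w\ne0,\\ 0,&w=0.\end{cases}
$$

Then $p\ge0$ and $\delta\nabla\Phi_i=w(\nabla H_i-p\nabla G_i)$. So (2) is equation (1) at $x^k$, with

$$
u=\gamma+pw,\qquad v=\nu-w. \tag{3}
$$

If $w\neq0$, then $\delta>0$ and hence $b=\varphi(a)$. Concavity gives $0=\varphi(0)\le\varphi(a)-a\varphi'(a)$, and therefore

$$
w\ne0\quad\Longrightarrow\quad pa\le b=\varphi(a)\le t. \tag{4}
$$

Eliminating $w$ from (3) gives

$$
u+pv=\gamma+p\nu\ge0,\qquad\text{with equality if }a>0. \tag{5}
$$

Indeed, $a>0$ forces $\gamma=0$. If also $p>0$, then $b>0$ by (4), so $\nu=0$.

*Step 2: the limit.* Let $y^k=(\lambda,\mu,u,v)$ be the full multiplier vector at $x^k$, and let $\rho_k=1+\|y^k\|$. On a subsequence, $(1,y^k)/\rho_k$ converges to a nonzero vector $(\sigma,\bar\lambda,\bar\mu,\bar u,\bar v)$. This vector satisfies (1) at $x^*$ with $\sigma\nabla f$ in place of $\nabla f$. Also $\sigma\ge0$, $\bar\lambda\ge0$, and $\bar\lambda_j=0$ whenever $g_j(x^*)<0$.

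Dividing (5) by $\rho_k$ shows, for each $i$:

$$
\text{if }p\to0,\text{ then }\bar u\ge0,\text{ with equality if }a>0\text{ for all large }k. \tag{6}
$$

*Step 3: the signs.*

**(i)** If $G_i(x^*)>0$, then for large $k$ we have $a>0$ and, by (4), $0\le p\le t/a\to0$. So $\bar u=0$ by (6).

**(ii)** If $H_i(x^*)>0$, then $b>t$ for large $k$. So $w=0$ by (4), and $v=\nu=0$. Hence $\bar v=0$.

Thus only constraints that vanish at $x^*$ carry nonzero limit multipliers, and MPCC-LICQ excludes $\sigma=0$. Division by $\sigma$ preserves signs and shows that $x^*$ is weakly stationary.

**(iii)** By (3), $u\ge0$ when $w\ge0$, and $v\ge0$ when $w\le0$. Hence $\max(\bar u,\bar v)\ge0$, which is A-stationarity.

**(iv)** Let $L_k\to0$. Since $a\ge-\alpha_k$, we have $p\le L_k\to0$, so $\bar u\ge0$ by (6). If also $\bar v\ge0$, the M-condition holds.

If $\bar v<0$, then for large $k$ we have $p\le1$ and $w>0$, so $a>\varphi(b)$. This forces $a>0$: otherwise (4) would give $b\ge pa\ge a$, and then $\varphi(b)\ge\varphi(a)=b\ge a$. So $\bar u=0$ by (6), and the M-condition holds again. ∎

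The talk [1] does not specify $\alpha$. The next result shows that Theorem 1 covers every choice of $\theta$ and of parameters satisfying assumption 1 for which the M-stationarity claim of [1] is true.

**Proposition 2.** *Suppose that assumption 1 holds, $t_k=o(r_k)$, and $L_k\not\to0$. Then there is $c\in(0,1)$ such that, for*

$$
\min\ x_2-cx_1\quad\text{s.t.}\quad 0\le x_1\perp x_2\ge0,
$$

*KKT points of a subsequence of the problems $(B_k)$ converge to a point that satisfies MPCC-LICQ and is not M-stationary.*

**Proof.** Since $\varphi_k'(0)\to0$, there is $c\in(0,1)$ with $\varphi_k'(0)<c<L_k$ for infinitely many $k$. For these $k$, choose $a\in(-\alpha_k,0)$ with $\varphi_k'(a)=c$, and put $b=\varphi_k(a)$.

Concavity gives $a<ca\le b\le0$, so $\varphi_k(b)\ge\varphi_k(a)=b>a$. Thus $x^k=(a,b)$ is feasible, with $F=0$, $\tilde F<0$ and $\nabla\Phi=\tilde F\,\nabla f$. It is a KKT point with $\gamma=\nu=0$ and $\delta=-1/\tilde F$.

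These points tend to the origin. There MPCC-LICQ holds, and the unique multipliers are $(u,v)=(-c,1)$. ∎

For example, $\theta(s)=1-e^{-s}$, $t_k=r_k^2$ and $\alpha_k=r_k\log(1/r_k)$ give $L_k=1$.

## 5. $\epsilon$-stationary points and the $\epsilon$-convergence theorem

Following the second, stricter definition in [1], call $x^k$ *$\epsilon_k$-stationary* if there are $\mu$ and $\lambda,\gamma,\nu,\delta\ge0$ such that the left side of (2) has maximum norm at most $\epsilon_k$ and

$$
|h_l|\le\epsilon_k,\qquad g_j\le\epsilon_k,\qquad |\lambda_jg_j|\le\epsilon_k,\qquad G_i,H_i\ge-\alpha_k-\epsilon_k,
$$

$$
|\gamma_i(G_i+r_k)|\le\epsilon_k,\qquad|\nu_i(H_i+r_k)|\le\epsilon_k,\qquad\Phi_i\le0,\qquad\delta_i\Phi_i=0 .
$$

**Theorem 3.** *Keep assumptions 1 and 3, and let $x^k\to x^*$ be $\epsilon_k$-stationary with $\epsilon_k=o(r_k)$. Then $x^*$ is A-stationary. If $\varphi_k'(-\alpha_k-\epsilon_k)\to0$, it is M-stationary. In particular, it is M-stationary when $t_k=o(r_k)$, provided that $\alpha_k=O(r_k)$ or $\theta'$ is bounded.*

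**Proof.** Since $\epsilon_k\to0$, the point $x^*$ is feasible as in Section 3, and the residual in (2) vanishes in the limit. If $g_j(x^*)<0$, then $\lambda_j\le\epsilon_k/|g_j(x^k)|\to0$.

Put $\eta_k=\epsilon_k/r_k\to0$. Now $a>0$ implies $\gamma\le\eta_k$, and $b>0$ implies $\nu\le\eta_k$. The proof of Theorem 1 applies with three changes.

- The equality case of (5) becomes $0\le u+pv\le(1+p)\eta_k$ for $a>0$. This still gives (6), because $\rho_k\ge1$.
- In (ii), we get $0\le v=\nu\le\eta_k$, so again $\bar v=0$.
- In (iv), the bound on $p$ is $\varphi_k'(-\alpha_k-\epsilon_k)$. ∎

**Remark 1.** The looser definition in [1] asks only that $\Phi_i\le\epsilon_k$ and $|\delta_i\Phi_i|\le\epsilon_k$. It does not suffice, in line with the findings of [7] for earlier schemes.

To see this, take $f=-x_1-x_2$, $G=x_1$, $H=x_2$ and $\varphi_k'(0)<1$. At $(s,s)$ with $s>0$, equation (2) holds with $\gamma=\nu=0$ and

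$$
\delta=\frac1{(s-\varphi_k(s))(1-\varphi_k'(s))}.
$$

Both $\Phi$ and $\delta\Phi$ tend to $0$ as $s\downarrow0$, so any tolerances $\epsilon_k>0$ can be met by points tending to the origin. There $(u,v)=(-1,-1)$, so the origin is not A-stationary.

**Remark 2.** Theorems 1 and 3 also hold for the piecewise form in the style of [6], in which $\Phi_i$ is replaced by $-\frac12(F_i^2+\tilde F_i^2)$ wherever $F_i+\tilde F_i<0$. This constraint still prevents both factors from being positive. Where it is active, its value and gradient are those of the product. The proofs use nothing else about $\Phi_i$.

## 6. Conclusions and perspectives

**Conclusions.**

- After reduction to one branch, the identity $u+pv=\gamma+p\nu$ and the inequality $pa\le b$ yield both convergence theorems of [1], with the condition on $\alpha_k$ made explicit.
- For the product form with $t_k=o(r_k)$, the condition $L_k\to0$ is necessary and sufficient for the M-stationarity guarantee of Theorem 1.
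- MPCC-LICQ is used only to exclude $\sigma=0$. The dual form of MPCC-MFCQ does the same, so both theorems hold under that weaker assumption.

**Perspectives.** Under constant-rank qualifications such as that of [2], the value $\sigma=0$ can occur. Covering them would require an additional argument.
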